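# How Small Can a Scale Model of a Loss Landscape Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss barriers and model merging behave similarly in small and large networks under the maximal update parameterization (μP). The existing theory for this concerns a fixed number of steps from Gaussian initialization and does not cover a general pretrained checkpoint. We ask whether a given checkpoint has a *scale model*: a single narrow network that responds in the same way to fine-tuning and weight averaging. For smooth architectures of fixed depth, including transformers with a fixed context length, we construct scale models of error $\varepsilon$ and width $M^{O(\varepsilon^{-7})}$ on any dataset of $M$ examples. The bound does not depend on the original width, the input dimension, the pretraining, the number of steps, or the number of merged experts. It holds simultaneously for all SGD runs of bounded total learning rate along which operator norms stay bounded and backpropagated signals have sub-Gaussian coordinates (as must preactivations, if the activation is unbounded). The form of the bound is optimal: for $M\ge 1/\varepsilon$, some tanh networks require width $M^{\Omega(\varepsilon^{-1/4})}$. Finally, we exhibit a norm-bounded class of tanh networks in which the source of branching noise is decisive. Scale models within the class have computable width when branches differ only in data order. When each branch also perturbs its first-layer biases by random signs, they still exist, but their width has no computable bound.

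## 1 Introduction

Deciding where to branch a training run, or which fine-tuned models to average, is expensive at full size. Anonymous (2026) give evidence that such decisions can be made on small models. Under μP and its depth extensions, the loss between two SGD branches changes little with model size, and good merging hyperparameters carry over. They also prove that the interpolation curves converge as width grows, for MLPs trained from Gaussian initialization on a fixed, finite minibatch history.

The checkpoints that are merged in practice lie outside this limit. They have seen far more examples than they have neurons per layer, so their weights need not resemble a Gaussian matrix plus a low-rank update. Moreover, a proxy used to search over runs must be accurate for all candidates at once. This suggests a question that does not refer to a limit:

*Given a large checkpoint, how wide must a network be to reproduce its response to every way of fine-tuning and merging it?*

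We call such a network a *scale model*. It may depend on the checkpoint and the dataset. Once built, it is trained on its own gradients, with the hyperparameters of the large model and without further access to it.

Our **contributions** are as follows:

- **Scale models exist (thm. 4.1).** Fix a smooth architecture and a bound on the total learning rate. One network of width $M^{O(\varepsilon^{-7})}$ reproduces all SGD runs and weight averages that satisfy a norm bound and a tail bound. A fixed linear map also recovers the fine-tuned *weights* of the large model from those of the small one.
- **Clipping removes the tail bound (cor. 4.2).** For MLPs with bounded activation, Lipschitz loss and clipped backpropagation, bounded operator norms at the checkpoint suffice. Barrier curves then have subsequential scaling limits, whatever the pretraining procedure.
- **The exponent must be polynomial in $1/\varepsilon$ (thm. 4.3).** For some tanh networks with three hidden layers and $M\ge1/\varepsilon$, predicting which experts average well requires width $M^{\Omega(\varepsilon^{-1/4})}$, even from a proxy with unrestricted weights.
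- **Weight noise makes the width uncomputable (thm. 5.1).** This holds for tanh networks with two hidden layers, when the checkpoint and its scale model obey the same bounds on entries and row sums.

These are worst-case results about what small networks can represent. The construction uses the large model, and its width is far from practical.

## 2 Related Work

**Scaling limits.** Tensor programs describe feature learning at infinite width (Yang & Hu, 2021; Yang & Littwin, 2023) and underlie the barrier limit of Anonymous (2026). Altrock & Dereich (2026) obtain finite-width couplings that are uniform over compact sets of evaluation inputs. These results assume Gaussian initialization, a fixed horizon and fixed training batches. From this theory we keep only the μP metric and the operator-norm scaling of Yang et al. (2023).

**Linear mode connectivity and merging.** The branching experiment is due to Frankle et al. (2020), and Altıntaş et al. (2025) study branches that start from perturbed weights. The merges we consider include model soups (Wortsman et al., 2022) and task arithmetic (Ilharco et al., 2023).

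**Compression.** The closest earlier result is the dynamical lottery ticket theorem of Wang et al. (2026a). Under an analyticity assumption, it compresses one layer to polylogarithmic width while preserving training. Its dependence on accuracy is much better than ours, but its exponent is the number of weights per neuron, which grows with width when adjacent layers are wide. The authors leave the scaling for deep networks open. Wang et al. (2026b), Rauchwerger et al. (2026) and Vaintrob & Hänni (2026) compress deep networks while preserving the input-output map. We compress all layers at once and preserve training and merging.

**Regularity and undecidability.** Thms. 4.1 and 4.3 parallel the weak regularity lemma (Frieze & Kannan, 1999) and its lower bound (Conlon & Fox, 2012). Comparing matrices of different sizes through their action on vectors follows Backhausz & Szegedy (2022). The finiteness argument in thm. 5.1 is Alon's compactness argument for bounded-degree graphs (see Lovász, 2012). Obstructing finite approximation through undecidability is the method of Ji et al. (2020) and Bowen et al. (2024; 2025). What we add is a way to read their games from loss barriers.

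## 3 Preliminaries

**Model setup.** A hidden layer of width $N$ carries the inner product $\langle a,b\rangle:=N^{-1}\sum_u a_ub_u$. Input spaces are Euclidean. All norms and adjoints refer to these inner products, and $g\otimes a$ is the map $u\mapsto\langle a,u\rangle g$. Widths $N_\ell$ may differ between layers.

A parameter $\theta$ is a fixed number of matrices, called *blocks*. Each maps a hidden layer or an input space to a hidden layer. Biases and readout vectors are blocks applied to the constant input $1\in\mathbb R$. We write

$$|\theta|_{\rm op}:=\max_W\|W\|_{\rm op},\qquad \|\theta\|^2:=\sum_W\|W\|_{\rm HS}^2 .$$

An example consists of a fixed number of input vectors of norm at most 1 and of label scalars in $[-1,1]$. An *architecture* is a fixed finite list of instructions of the following kinds:

1. apply a block to a vector;
2. add two vectors, or multiply a vector by a scalar;
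3. take an inner product;
4. apply a fixed $C^2$ function to earlier scalars;
5. apply $\varphi$ coordinatewise to a hidden vector, where $\varphi\in C^2$ has bounded first and second derivatives.

The last scalar is the loss $\mathcal L_i(\theta)$ on example $i$. The $M$ examples include both training and evaluation data. This covers MLPs and residual networks. It also covers transformers with gain-free, regularized RMS normalization and fixed numbers of heads, tokens and outputs.

Gradients are taken in the metric $\|\cdot\|$, which for MLPs gives exactly SGD under μP. Backpropagation uses adjoints of blocks, instructions 2 and 3, $C^1$ scalar functions, and *gates* $\varphi'(h)\odot z$, where $h$ comes from the forward pass. Each block of $\nabla\mathcal L_i$ is a sum of a fixed number of terms $g\otimes a$.

**Training and merging setup.** A *protocol* $P$ of budget $\Lambda$ maps a checkpoint $\theta$ to $P(\theta):=\theta^{(T)}$, where

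$$\theta^{(t)}:=\theta-\sum_{s<t}\sum_{i}w_{s,i}\,\Gamma_{t,s}\nabla\mathcal L_i(\theta^{(s)}),\qquad 0\le t\le T. \tag{1}$$

Here $T$ is arbitrary, the weights $w_{s,i}\ge0$ sum to at most $\Lambda$, and $\Gamma_{t,s}$ multiplies each block by a number in $[-1,1]$. SGD with any minibatches and any schedule is a protocol whose budget is the sum of its learning rates. The multipliers $\Gamma$ allow momentum, frozen layers and rescaled task vectors.

A *merge* of budget $\Lambda$ is a convex combination $Q=\sum_j\lambda_jP_j$ of any finite number of protocols, each of budget $\Lambda$. For two branches $P_A,P_B$, every point $Q_s:=(1-s)P_A+sP_B$ of the chord is a merge. For an average $\mathcal L$ of the losses $\mathcal L_i$, the chord deviation is

$$C(s):=\mathcal L(Q_s(\theta))-(1-s)\mathcal L(Q_0(\theta))-s\mathcal L(Q_1(\theta)).$$

**Tail condition.** Let $[z]_\tau$ be $z$ with its coordinates clipped to $[-\tau,\tau]$. Fix $R\ge1$, and call $z$ *light* if

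$$\|z-[z]_\tau\|\le Re^{-\tau^2/R^2}\qquad\text{for all }\tau\ge0 .$$

This is a sub-Gaussian bound on the empirical distribution of the coordinates, and it involves no independence. Every vector with entries in $[-R,R]$ is light.

**Definition 3.1 (Tameness).** A parameter is *regular* if $\varphi$ is bounded, or if every argument of $\varphi$ is light on every example. It is *tame* if it is regular, its blocks have operator norm at most $R$, and every signal $z$ entering a gate is light on every example. A protocol is tame at $\theta$ if $\theta^{(0)},\dots,\theta^{(T-1)}$ are tame. A merge $Q$ is tame at $\theta$ if its protocols are and $Q(\theta)$ is regular.

## 4 Scale Models for Fine-Tuning and Merging

### 4.1 Existence

Let $S_\ell:\mathbb R^{N_\ell}\to\mathbb R^n$ be linear contractions, one for each hidden layer, and use the identity on input spaces. They define a linear contraction $\mathcal S$ on parameters, which sends a block $W$ from layer $\ell$ to layer $\ell'$ to $S_{\ell'}WS_\ell^*$. The image is an ordinary network of width $n$ with the same architecture.

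**Theorem 4.1 (Scale models).** *Fix an architecture and $R,\Lambda\ge1$. There is a constant $K$ with the following property. For every $\varepsilon\in(0,\frac12]$, every dataset of $M\ge2$ examples, and every checkpoint with $|\theta|_{\rm op}\le R$, there are a width*

$$n\le M^{K\varepsilon^{-7}}$$

*and contractions $S_\ell$ such that $\theta':=\mathcal S\theta$ satisfies the following for all merges $Q$ of budget $\Lambda$ that are tame at $\theta$.*

*(i) On every example, all scalars of the forward passes at $Q(\theta)$ and $Q(\theta')$, including predictions and losses, agree within $\varepsilon$.*

*(ii) The update of the small model lifts to that of the large model:*

$$\big\|\theta+\mathcal S^*\big(Q(\theta')-\theta'\big)-Q(\theta)\big\|\le\varepsilon .$$

The constant $K$ is independent of the widths and the input dimension, and tameness is required of the large model only. Along any chord of tame merges, the two chord deviations agree within $2\varepsilon$. The ensembling gain and nonlinear interpolation gap of Anonymous (2026) are locally Lipschitz functions of the predictions, so they agree within $O(\varepsilon)$.

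The proof (§ A) has two main ideas. First, every tame run is close to a run with $\mathrm{poly}(1/\varepsilon)$ single-example steps. The weight matrices are therefore applied only to vectors near a set of size $M^{\mathrm{poly}(1/\varepsilon)}$. Second, the span of such a set embeds isometrically in a narrow layer, in a way that nearly commutes with coordinatewise operations. Conjugating by these embeddings preserves the action of each matrix and of its adjoint.

**Corollary 4.2 (Clipped backpropagation).** *Consider an MLP with bounded $\varphi$ and a loss with bounded gradient in the predictions. Train it with every gate replaced by $\varphi'(h)\odot[z]_R$.*

*(i) Thm. 4.1 holds for all merges of budget $\Lambda$, with no tameness assumption.*

*(ii) On a fixed dataset, every sequence of checkpoints with $|\theta_j|_{\rm op}\le R$ has a subsequence along which $\mathcal L_i(Q(\theta_j))$ converges, uniformly over examples and merges of budget $\Lambda$.*

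In (ii), the pretraining horizon may grow arbitrarily fast with width.

### 4.2 Optimality

Consider the MLP

$$h_0=Ux+b_0,\qquad h_\ell=W_\ell\tanh(h_{\ell-1})+b_\ell,\qquad f=\langle v,\tanh(h_L)\rangle, \tag{2}$$

with logistic loss $\ell(f):=\log(1+e^{-f})$. Take $L=2$ and the $M=d+1$ inputs $x_0=0$ and $x_i=e_i\in\mathbb R^d$. Expert $i\in[d]$ takes one SGD step on $x_i$ with learning rate 1. Let $Q_I$ be the average of the experts in a nonempty set $I\subseteq[d]$.

**Theorem 4.3 (Lower bound).** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $M\ge1/\varepsilon$, some checkpoint $\theta$ that is tame with $R=2$ has the following property. Every network $\theta'$ of this architecture, with arbitrary weights, that satisfies*

$$|\mathcal L_0(Q_I(\theta'))-\mathcal L_0(Q_I(\theta))|\le\varepsilon\qquad\text{for all }I$$

*has a layer of width at least $M^{c\varepsilon^{-1/4}}$.*

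The merges $Q_I$ are tame and have budget 1. For this architecture, the optimal exponent of $M$ thus lies between $c\varepsilon^{-1/4}$ and $K\varepsilon^{-7}$. The proof (§ B) stores one bit for each group of $k$ experts. These bits affect none of the task vectors, but each changes the loss of its group's average by $\Omega(k^{-4})$.

## 5 Scale Models Under Weight Noise

Minibatch noise moves a network along its own gradients. Noise drawn independently for each neuron probes the weights in fresh directions. We compare the two in a single class of networks.

Let $\mathcal N_m$ consist of the networks (2) with $L=1$, arbitrary widths and inputs $e_1,\dots,e_m$, subject to two bounds. All entries of $U,b_0,b_1,v$ lie in $[-m,m]$, and both $W:=W_1$ and $W^*$ have absolute row sums at most $m$.

In a *noisy branching*, each of two branches adds $\sigma\xi$ to $b_0$, where $\sigma\in[0,1]$ and $\xi$ is its own vector of independent uniform signs. Each branch then takes $m$ SGD steps on $b_0$ alone, on prescribed examples and with learning rates in $[0,1]$. We record the expected loss on each example at each point of the chord. For $\sigma=0$, these points are merges of budget $m$.

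Let $\nu_0(m,\varepsilon)$ be the least $n$ such that every $\theta\in\mathcal N_m$ has some $\theta'\in\mathcal N_m$ of widths at most $n$ that reproduces the losses of all merges of budget $m$ within $\varepsilon$. Define $\nu_1(m,\varepsilon)$ in the same way for the expected losses of all noisy branchings. We take $1/\varepsilon$ to be an integer.

**Theorem 5.1 (Data order versus weight noise).**

*(i) $\nu_0$ is bounded by a computable function of $(m,1/\varepsilon)$.*

*(ii) $\nu_1$ is finite everywhere, but is not bounded by any computable function of $(m,1/\varepsilon)$.*

For small $\sigma$, expected barriers reveal traces of products of Hessians. In § C we build networks whose Hessians encode a strategy for a nonlocal game. A scale model then yields a nearly as good strategy whose dimension is at most its width. A computable width bound would therefore decide the halting problem.

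## 6 Conclusion

Under norm and tail bounds, the part of a loss landscape that SGD and averaging reach within a fixed budget is reproduced by a network whose size does not depend on the original width. In the worst case this size is $M^{\mathrm{poly}(1/\varepsilon)}$, and with neuron-level noise it can exceed every computable bound.

We have not treated growing depth, adaptive optimizers, or nonlinear merging rules, and the exact power of $1/\varepsilon$ remains open. Our hard checkpoints are constructed by hand. It would be interesting to identify a property of pretrained networks that excludes them and accounts for the much smaller proxies that work in practice.

## A Construction of Scale Models

In this section, $K$ denotes constants that depend only on the architecture, $R$ and $\Lambda$, and may change between occurrences. Fix a small $\delta\in(0,1/e)$ and set

$$\tau:=R\sqrt{\log(R/\delta)}\ge R.$$

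Light vectors then satisfy $\|z-[z]_\tau\|\le\delta$. For each fixed $K$ we have $e^{K\tau}=\delta^{-o(1)}$ as $\delta\to0$. We take $\delta$ small enough that each quantity $e^{K\tau}\delta$ below is at most $1/4$.

By induction over the instructions, a bound on $|\vartheta|_{\rm op}$ bounds all scalars and vector norms in both passes at $\vartheta$, and hence bounds $\|\nabla\mathcal L_i(\vartheta)\|$. Let $\mathcal R$ be the set of outputs of protocols of budget $\Lambda$ that are tame at $\theta$. It contains all their intermediate states. By (1), $\operatorname{conv}\mathcal R$ lies within distance $K$ of $\theta$, so its elements satisfy $|\vartheta|_{\rm op}\le R_1$ for a constant $R_1$.

We use Grönwall's inequality in the following form. Suppose that $w_s\ge0$, $\sum_sw_s\le\Lambda$ and $\alpha e^{\lambda\Lambda}\le\frac12$. Suppose also that $e_t\le\alpha+\lambda\sum_{s<t}w_se_s$ whenever all earlier $e_s$ are at most $\frac12$. Then induction gives

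$$e_t\le\alpha\prod_{s<t}(1+\lambda w_s)\le\alpha e^{\lambda\Lambda}. \tag{3}$$

### A.1 Comparing Networks of Different Widths

Put $\varphi_\tau:=\varphi$ if $\varphi$ is bounded, and $\varphi_\tau(h):=\varphi([h]_\tau)$ otherwise. To each activation we attach the *truncated operations* $[h]_\tau$ and $\varphi_\tau(h)$. To each gate we attach $[z]_\tau$ and $\varphi'(h)\odot[z]_\tau$. Each is a coordinatewise map $\psi$ of at most two vectors, with supremum and Lipschitz constant at most $\beta:=K\tau$. We omit the layer index of $S_\ell$.

**Definition A.1 (Faithfulness).** Contractions $S$ are *faithful* at $\vartheta$ if, on every example,

$$\|S^*Sa-a\|\le\delta\qquad\text{and}\qquad\|\psi(Sa,Sb)-S\psi(a,b)\|\le\delta$$

for every vector $a$ and every truncated operation $\psi(a,b)$ of the two passes at $\vartheta$.

The identity is faithful at every parameter.

**Lemma A.2 (Comparison).** *Let $|\vartheta|_{\rm op}\le R_1$, let $S$ be faithful at $\vartheta$, and let $e:=\|\vartheta'-\mathcal S\vartheta\|\le1$. If $\vartheta$ is regular, the forward scalars at $\vartheta$ and $\vartheta'$ differ by at most $K(e+\delta)$. If $\vartheta$ is tame, then also*

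$$\|\nabla\mathcal L_i(\vartheta')-\mathcal S\nabla\mathcal L_i(\vartheta)\|\le K\tau(e+\delta),\qquad \|(\mathcal S^*\mathcal S-\mathrm{Id})\nabla\mathcal L_i(\vartheta)\|\le K\delta .$$

*Proof.* Primes denote quantities computed at $\vartheta'$. They are bounded because $|\vartheta'|_{\rm op}\le R_1+1$. Set $\operatorname{err}(a):=\|a'-Sa\|$ for vectors and $\operatorname{err}(c):=|c'-c|$ for scalars.

**Step ①: Linear and scalar instructions.** For a block,

$$W'a'-SWa=(W'-SWS^*)a'+SWS^*(a'-Sa)+SW(S^*Sa-a),$$

which has norm at most $K(e+\operatorname{err}(a)+\delta)$. The same calculation applies to $W^*$. For inner products, we use $|\langle Sa,Sb\rangle-\langle a,b\rangle|\le\delta\|b\|$. Sums and scalar multiples commute with $S$, and scalar functions are Lipschitz on bounded sets. Each of these instructions thus has error at most $K$ times the sum of $e$, $\delta$ and its input errors.

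**Step ②: Coordinatewise instructions.** If $u$ is a light argument of an activation or gate, then

$$\|Su-[Su]_\tau\|\le\|S(u-[u]_\tau)\|+\|S[u]_\tau-[Su]_\tau\|\le2\delta .$$

The map $u\mapsto u-[u]_\tau$ is 1-Lipschitz, so $\|u'-[u']_\tau\|\le\operatorname{err}(u)+2\delta$. Replacing the instruction by its truncated form therefore costs at most $K(\operatorname{err}(u)+\delta)$ in either network. A bounded activation needs no replacement. Faithfulness now gives

$$\operatorname{err}(\varphi(h))\le K(\operatorname{err}(h)+\delta),\qquad \operatorname{err}(\varphi'(h)\odot z)\le K\big(\tau\operatorname{err}(h)+\operatorname{err}(z)+\delta\big).$$

**Step ③: Induction.** All forward errors are at most $K(e+\delta)$. The factor $\tau$ multiplies forward errors only, so all backward errors are at most $K\tau(e+\delta)$. The gradient bounds follow from $\mathcal S(g\otimes a)=Sg\otimes Sa$ and $\mathcal S^*\mathcal S(g\otimes a)=S^*Sg\otimes S^*Sa$. □

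### A.2 Covering the Reachable Set

**Lemma A.3 (Covering).** *The set $\operatorname{conv}\mathcal R$ is covered by at most $M^{K\delta^{-6}\log^3(1/\delta)}$ balls of radius $r:=e^{K\tau}\delta$.*

*Proof.* We apply Maurey's sampling argument (Pisier, 1981), first to the steps of a protocol and then to the terms of a merge.

**Step ①: Sample the steps.** Fix a tame protocol with total weight $\Lambda_0\in(0,\Lambda]$. Draw $k$ pairs $(s_j,i_j)$ independently from $w/\Lambda_0$, and let

$$X_t:=\Big\|\frac{\Lambda_0}{k}\sum_{j:s_j<t}\Gamma_{t,s_j}\nabla\mathcal L_{i_j}(\theta^{(s_j)})-(\theta-\theta^{(t)})\Big\| .$$

For fixed $t$, this is the norm of an average of $k$ independent centered Hilbert-space vectors of norm at most $K$. Its mean is at most $Kk^{-1/2}$, and the bounded differences inequality gives

$$\mathbb P(X_t>Kk^{-1/2}+u)\le e^{-ku^2/K}.$$

The same bound, with a larger $K$, holds at the random time $t=s_j$. To see this, condition on the $j$-th pair, whose term contributes at most $K/k$. Take $k:=\lceil K\delta^{-2}\log(1/\delta)\rceil$. A union bound yields a sample with $X_t\le\delta$ for all $t\in\mathcal T:=\{s_1,\dots,s_k,T\}$.

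**Step ②: Run the sampled protocol.** Round the multipliers of $\Lambda_0\Gamma_{t,s}$ to multiples of $\delta$, obtaining $\widehat\Gamma_{t,s}$. For $t\in\mathcal T$, define

$$\widehat\theta^{(t)}:=\theta-\frac1k\sum_{j:s_j<t}\widehat\Gamma_{t,s_j}\nabla\mathcal L_{i_j}(\widehat\theta^{(s_j)}),\qquad e_t:=\|\widehat\theta^{(t)}-\theta^{(t)}\| .$$

Apply lem. A.2 with $S=\mathrm{Id}$ at the tame points $\theta^{(s_j)}$. As long as the earlier errors are at most $\frac12$,

$$e_t\le K\tau\delta+\frac{K\tau}{k}\sum_{j:s_j<t}e_{s_j}.$$

Hence $e_T\le e^{K\tau}\delta$ by (3).

**Step ③: Count.** Sort the sample by time. The point $\widehat\theta^{(T)}$ is determined by $i_1,\dots,i_k$ and a triangular array of rounded multipliers, with zeros for ties. The original times play no further role. There are at most $M^k(K/\delta)^{Kk^2}$ such points, and the zero array accounts for $\Lambda_0=0$.

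Finally, $\mathcal R$ has diameter at most $K$. Sampling from the weights of a convex combination shows that every point of $\operatorname{conv}\mathcal R$ is within $K\delta$ of an average of $\lceil\delta^{-2}\rceil$ points of $\mathcal R$. Raising the previous count to this power proves the claim. □

### A.3 Sampling Neurons

Uniform sampling alone fails, because a few neurons may carry a constant share of a vector's norm. We reserve extra coordinates for their Gram matrix.

**Lemma A.4 (Embedding).** *Let $a_1,\dots,a_p\in\mathbb R^N$ have norm at most $A$, where $A\ge1$. Let $\rho\in(0,1)$ and $n\ge36p^2A^4\rho^{-8}$. There is a contraction $S:\mathbb R^N\to\mathbb R^n$ with $S^*Sa_j=a_j$ for all $j$ and with the following property. If $a_l=\psi(a_i,a_j)$ coordinatewise, where $\psi$ has supremum and Lipschitz constant at most $\beta$ and $\beta\ge1$, then*

$$\|\psi(Sa_i,Sa_j)-Sa_l\|\le7\beta\rho .$$

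*Proof.* **Step ①: Approximate the Gram matrix.** Write $a(u)\in\mathbb R^p$ for the values of the vectors at neuron $u$. The set $B:=\{u:|a(u)|_2^2>pA^2/\rho^2\}$ contains at most a fraction $\rho^2$ of the neurons. Let $G$ be the Gram matrix of the $a_j$, and $G_B$ that of the $a_j\mathbf 1_B$.

Define $b_1,\dots,b_p\in\mathbb R^n$ row by row. Each of the first $n-p$ rows is $a(u)\mathbf 1_{u\notin B}$ for an independent uniform neuron $u$. The last $p$ rows are those of $(nG_B)^{1/2}$, so they contribute exactly $G_B$ to the Gram matrix $G'$ of the $b_j$. Bounding variance and bias separately gives

$$\mathbb E\|G'-G\|_F\le\frac{pA^2}{\rho^2}\Big(\frac1{\sqrt n}+\frac pn\Big)\le\frac{\rho^2}3 .$$

Let $Z$ consist of the last $p$ rows and the rows whose sampled neuron lies in $B$. Then $\mathbb E|Z|/n\le2\rho^2$. By Markov's inequality, some sample has both $\|G'-G\|_F\le\rho^2$ and $|Z|/n\le6\rho^2$.

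**Step ②: Correct to an isometry.** Let $\mathsf A,\mathsf B$ be the maps on Euclidean $\mathbb R^p$ with columns $a_j$ and $b_j$. Take polar decompositions $\mathsf A=VG^{1/2}$ and $\mathsf B=V'G'^{1/2}$. Here $V$ is a partial isometry, and $V'$ can be chosen to be an isometry because $n\ge p$. Set $S:=V'V^*$. Then $S^*S\mathsf A=\mathsf A$, and

$$\|S\mathsf A-\mathsf B\|_{\rm op}=\|G^{1/2}-G'^{1/2}\|_{\rm op}\le\|G-G'\|_{\rm op}^{1/2}\le\rho$$

by the square-root inequality for positive semidefinite matrices (Bhatia, 1997, Theorem X.1.1).

**Step ③: Coordinatewise maps.** Outside $Z$ we have $b_l=\psi(b_i,b_j)$. On $Z$, we have $\|\psi(b_i,b_j)\mathbf 1_Z\|\le\sqrt6\beta\rho$ and $\|b_l\mathbf 1_Z\|=\|a_l\mathbf 1_B\|\le\beta\rho$. Replacing $b_i,b_j,b_l$ by $Sa_i,Sa_j,Sa_l$ costs at most $(2\beta+1)\rho$. The sum is at most $7\beta\rho$. □

### A.4 Proofs of Thm. 4.1 and Cor. 4.2

*Proof of thm. 4.1.* **Step ①: Choose the contractions.** From each ball in lem. A.3, select one tame point and one regular point of $\operatorname{conv}\mathcal R$, whenever such points exist. In each layer, list the vectors of both passes and the outputs of the truncated operations, over all selected points and examples. These vectors have norm at most $K$, and there are at most $KM$ per ball. Lem. A.4 with $\rho:=\delta/(7\beta)$ gives contractions that are faithful at all selected points, with a common width

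$$n\le M^{K\delta^{-6}\log^3(1/\delta)}. \tag{4}$$

**Step ②: Follow a protocol.** Let a protocol be tame at $\theta$. Run it from $\theta$ and from $\theta'=\mathcal S\theta$, and put $e_t:=\|\theta'^{(t)}-\mathcal S\theta^{(t)}\|$. For $s<T$, some selected tame point lies within $2r$ of $\theta^{(s)}$. Apply lem. A.2 at that point twice, with $S$ and with the identity. If $e_s\le\frac12$, we obtain

$$\|\nabla\mathcal L_i(\theta'^{(s)})-\mathcal S\nabla\mathcal L_i(\theta^{(s)})\|\le K\tau(e_s+r),\qquad\|(\mathcal S^*\mathcal S-\mathrm{Id})\nabla\mathcal L_i(\theta^{(s)})\|\le K\tau r .$$

The maps $\mathcal S$ and $\mathcal S^*$ commute with every $\Gamma_{t,s}$. Thus (1) and (3) give $e_T\le e^{K\tau}\delta$. Summing the second bound in (1) and taking convex combinations, we find for every tame merge that

$$\|Q(\theta')-\mathcal SQ(\theta)\|\le e^{K\tau}\delta,\qquad\|(\mathcal S^*\mathcal S-\mathrm{Id})(Q(\theta)-\theta)\|\le e^{K\tau}\delta. \tag{5}$$

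**Step ③: Conclude.** The two bounds in (5) imply (ii) with error $e^{K\tau}\delta$. Some selected regular point lies within $2r$ of $Q(\theta)$. Comparing both $Q(\theta)$ and $Q(\theta')$ with it through lem. A.2 gives (i) with error $e^{K\tau}\delta$. Since $e^{K\tau}=O(\delta^{-1/11})$, the choice $\delta:=c\varepsilon^{11/10}$ with a small constant $c$ makes both errors at most $\varepsilon$. The exponent in (4) is then at most $K\varepsilon^{-7}$. □

*Proof of cor. 4.2.* Each block of the clipped update is an outer product of vectors whose norms are bounded independently of the parameters. All protocols therefore keep operator norms below a constant. The proof above used lightness of $z$ only to pass to a truncated gate, and the gate is now truncated already. It never used that the update is an exact gradient. This proves (i).

For (ii), let $F(\theta)$ be the bounded function $(i,Q)\mapsto\mathcal L_i(Q(\theta))$. With clipped gates and $S=\mathrm{Id}$, the proof of lem. A.2 gives its bounds with $\delta=0$ and $\tau=R$. By (3), $F$ is then continuous in the supremum norm at each fixed width. It thus maps the networks of width at most $n$ with $|\theta'|_{\rm op}\le R$ to a compact set. By (i), for every $\varepsilon$ the sequence $F(\theta_j)$ lies within $\varepsilon$ of such a set. It is therefore totally bounded and has a uniformly convergent subsequence. □

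## B Lower Bound for Model Merging

We use the following form of the bound of Karpinski & Macintyre (1997), given by Anthony & Bartlett (1999, Theorem 8.14). If a family of classifiers with $p$ real parameters can be evaluated with at most $t$ arithmetic operations, comparisons and exponentials, then its VC dimension is $O(t^2p^2)$.

*Proof of thm. 4.3.* **Step ①: The checkpoints.** Let $k\ge3$ be odd, and let $\mathcal F$ be any family of $k$-subsets of $[d]$. On $\Omega:=\{\pm1\}^d$ with the uniform measure, write $\xi_i$ for the coordinates and $\chi_I:=\prod_{i\in I}\xi_i$. Let $\Pi_1$ and $\Pi_{\mathcal F}$ be the orthogonal projections onto the spans of $\{\xi_i\}$ and $\{\chi_I:I\in\mathcal F\}$.

Layer 0 is one copy of $\Omega$. Layer 1 has $q\ge4$ copies, with $q$ chosen below, and layer 2 has two copies. In each of these two layers, the first copy is the *detector* and the others form the *source*. With $a_\ell:=\tanh(h_\ell)$, define the network by $Ue_i=\xi_i$, $b_0=0$, $v=\mathbf 1$, and

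$$h_1^{\rm det}=\sqrt q\,\Pi_1a_0,\qquad h_1^{\rm src}=1+a_0,\qquad h_2^{\rm det}=1+q^{-1/2}\Pi_{\mathcal F}a_1^{\rm det},\qquad h_2^{\rm src}=\operatorname{mean}(a_1^{\rm src}).$$

The detector is a fraction $1/q$ of layer 1, so $\|W_1\|_{\rm op}\le\sqrt2$. All other blocks have norm at most 1.

**Step ②: The task vectors.** On each example, $a_1^{\rm det}$ is zero or a multiple of one $\xi_i$, so $h_2^{\rm det}=1$. Let $z_\ell$ be the gradient of $f$ with respect to $a_\ell$, and put $\gamma:=\tanh'(h_2^{\rm src})$. Since $\Pi_{\mathcal F}$ annihilates constants,

$$z_2=\mathbf 1,\qquad z_1^{\rm det}=0,\qquad z_1^{\rm src}=\frac{\gamma}{2(1-1/q)},\qquad z_0=\frac\gamma2\tanh'(1+a_0).$$

These vectors have entries in $[0,1]$ and $|\ell'|\le1$, so the checkpoint is tame with $R=2$. No task vector depends on $\mathcal F$. The biases and incoming weights of the layer-1 detector are not updated.

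Expert $i$ has first-layer bias

$$|\ell'(f)|\tanh'(1)\,\frac\gamma2\tanh'(1+\xi_i\tanh1)=\alpha-\beta\xi_i .$$

Here $\alpha,\beta$ are absolute constants with $0<\beta<\alpha$ and $\alpha+\beta\le1$, because $f$ and $\gamma$ do not depend on $i\ge1$, $d$ or $q$.

**Step ③: The merged model computes a majority.** Let $|I|=k$ and $Y:=\sum_{i\in I}\xi_i$. Evaluate $Q_I(\theta)$ at $x_0=0$. Then $h_0=\alpha-\beta Y/k\in[0,1]$. By symmetry and the mean value theorem,

$$\Pi_1a_0=-\kappa Y,\qquad\kappa\ge\beta\tanh'(1)/k .$$

Choose $q:=\lceil k^3/(\beta\tanh'(1))^2\rceil$, so that $\sqrt q\,\kappa\ge\sqrt k$. Since $|Y|\ge1$, the function $a_1^{\rm det}=-\tanh(\sqrt q\,\kappa Y)$ is uniformly within $2e^{-2\sqrt k}$ of $-\operatorname{sign}Y$. Averaging first over one coordinate in $I$ shows that

$$|\mathbb E[\chi_I\operatorname{sign}Y]|=2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}.$$

Hence $\mu:=\mathbb E[\chi_Ia_1^{\rm det}]$ satisfies $1/(3\sqrt k)\le|\mu|\le1$. The coefficient of every other $k$-subset vanishes, since $a_1^{\rm det}$ depends only on the coordinates in $I$.

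**Step ④: The loss reveals whether $I\in\mathcal F$.** The backward signal of each expert is constant on the layer-2 detector. The updates of $W_2$ and $b_2$ therefore add a constant in $[0,2]$ there, and

$$h_2^{\rm det}=u+\mathbf 1_{I\in\mathcal F}\,s\chi_I,\qquad u\in[1,3],\qquad s:=\mu/\sqrt q\in[-\tfrac12,\tfrac12].$$

The readout on this detector is a constant $v'\in[1,2]$. The numbers $u,v'$ and the contribution of the source do not depend on $\mathcal F$. Membership of $I$ in $\mathcal F$ thus changes $f$ by

$$\frac{v'}4\big(\tanh(u+s)+\tanh(u-s)-2\tanh u\big).$$

On $[\frac12,\frac72]$, the function $\tanh''$ is negative and bounded away from zero, so this change has magnitude $\Omega(s^2)=\Omega(k^{-4})$. Also $|f|\le2$, so $|\ell'|$ is bounded below. By symmetry among the coordinates, $\mathcal L_0(Q_I(\theta))$ takes just two values, according to whether $I\in\mathcal F$. They differ by at least $c_0k^{-4}$ for an absolute $c_0>0$.

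**Step ⑤: Count.** Let $k$ be the largest odd integer with $c_0k^{-4}>2\varepsilon$. For small $\varepsilon_0$, we have $k=\Theta(\varepsilon^{-1/4})$ and $d\ge k^2$. Suppose every $\mathcal F$ admits a network $\theta'$ as in the theorem with widths at most $n$. Thresholding the output of $Q_I(\theta')$ at $x_0$ then gives classifiers, parameterized by $\theta'$, that shatter all $k$-subsets.

Pad each layer to width $n$ with zero neurons, which training leaves at zero, and treat the three width normalizations as extra parameters. The classifiers have $p=O(n^2d)$ parameters and use $O(kp)$ operations. Consequently,

$$d^{k/2}\le\binom dk=O(k^2n^8d^4)=O(n^8d^5).$$

For $k$ above an absolute constant, this gives $n\ge d^{k/32}\ge M^{c\varepsilon^{-1/4}}$. □

## C Computability of the Width

In this section, $K$ denotes constants computable from $m$, and $\operatorname{tr}$ is the trace divided by the dimension.

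### C.1 Upper Bounds

*Proof of thm. 5.1(i).* Along any protocol of budget $m$, the entries of $v$ are at most $2m$ in absolute value, and so are those of the backward signals in layer 1. The absolute row sums of $W$ and $W^*$ therefore grow by at most $2m^2$. This bounds the backward signals in layer 0, and then the entries of $U,b_0,b_1$. Hence, on all of $\operatorname{conv}\mathcal R$, every vector of both passes has entries at most $K$ in absolute value. All merges are thus tame for a computable $R$.

We repeat the proof of thm. 4.1, replacing lem. A.4 by a construction that preserves $\mathcal N_m$. Given the list $a_1,\dots,a_p$, sort the neurons by the cell of a grid of side $\rho$ that contains $a(u)$. There are at most $(K/\rho)^p$ occupied cells. Let $\iota$ be the isometry that turns vectors into step functions on $[0,1]$ in this order. Let $E$ average over $n$ equal intervals, identify its range with $\mathbb R^n$, and set $S:=E\iota$.

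At most $(K/\rho)^p$ intervals meet more than one cell. For a computable $n$, it follows that $\|E\iota a_j-\iota a_j\|\le2\rho$ for all $j$. Hence $\|S^*Sa_j-a_j\|\le2\rho$. Since $\iota$ commutes with coordinatewise maps, the bound $7\beta\rho$ of lem. A.4 holds as well, so $S$ is faithful.

Both $S$ and $S^*$ have nonnegative entries and unit row sums, so $\mathcal S\theta\in\mathcal N_m$. For this architecture, all constants in § A are computable from $m$. □

For the rest of the section, fix all parameters except $b:=b_0$. Write $g_x(b)$ and $H_x(b)$ for the gradient and Hessian of $\mathcal L_x$ with respect to $b$. With $z:=W^*(\tanh'(h_1)\odot v)$ and $\Theta:=\operatorname{diag}(\tanh'(h_0))$, we have $g_x=\ell'(f)\,\Theta z$ and

$$H_x=\ell''(f)\,\Theta z\otimes\Theta z+\ell'(f)\Big[\operatorname{diag}(\tanh''(h_0)\odot z)+\Theta W^*\operatorname{diag}(\tanh''(h_1)\odot v)W\Theta\Big].$$

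Two estimates hold on $\mathcal N_m$, for all values of $b$ and all widths:

- **(E1)** In the supremum norm, $\mathcal L_x$ and its first three derivatives, and $g_x$ and its first two derivatives, are bounded by $K$.
- **(E2)** $\|H_x(b)\|_{\rm op}\le K$, and $\operatorname{tr}\big((H_x(b)-H_x(\tilde b))^2\big)^{1/2}\le K\|b-\tilde b\|$.

The first follows from the chain rule and the row-sum bounds. For the second, the entrywise absolute values of $W$ and $W^*$ have operator norm at most $m$ by the Schur test. All vectors and diagonals in the formula for $H_x$ therefore have bounded entries and are Lipschitz in $b$ for $\|\cdot\|$. Now change one factor at a time, and use that $\operatorname{tr}(X^*X)^{1/2}$ is at most the norm of the vector of absolute row sums of $X$.

*Proof of finiteness in thm. 5.1(ii).* There are finitely many choices of examples in a noisy branching. For each choice, (E1) shows that the expected losses are uniformly bounded and uniformly Lipschitz functions of $\sigma$, the learning rates and the chord position. By the Arzelà–Ascoli theorem, finitely many networks in $\mathcal N_m$ form an $\varepsilon$-net for these functions. Their largest width bounds $\nu_1(m,\varepsilon)$. □

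### C.2 Barriers Determine Hessian Moments

**Lemma C.1 (Moments).** *Let $m$ be even, and let $\theta,\theta'\in\mathcal N_m$ agree within $\varepsilon\le1$ on all noisy branchings. Suppose every $g_x$ vanishes at $\theta$. Let $A_x,A'_x$ be the Hessians $H_x$ at $\theta,\theta'$. Then, for all examples $x,y$ and all $0\le j,j'\le m$,*

$$\big|\operatorname{tr}(A_x^jA_y^{j'})-\operatorname{tr}(A_x'^{\,j}A_y'^{\,j'})\big|\le K\varepsilon^{1/4}.$$

*Proof.* **Step ①: The proxy is nearly stationary.** Take $\sigma=0$, and compare no update with one update on $x$ at rate $\eta=\sqrt\varepsilon$. The network $\theta$ does not move, so the loss of $\theta'$ on $x$ changes by at most $2\varepsilon$. Taylor's theorem gives $\eta\|g_x\|^2\le2\varepsilon+K\eta^2$ at $\theta'$. Hence $\|g_x\|\le K\varepsilon^{1/4}$. By (E2), every noiseless run of $m$ steps stays within $K\varepsilon^{1/4}$ of its starting point.

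**Step ②: Expand the barrier.** Let both branches take $m/2$ steps on $x$ at rate $\eta$, followed by $m/2$ steps on $y$ at rate $\eta'$. In either network, let $\Phi$ be the resulting map on biases, and let $X$ be its Jacobian at the checkpoint bias $b$.

By (E1), the endpoints differ by $\sigma X(\xi_B-\xi_A)$, up to an error $K\sigma^2$ in the supremum norm. Expand $\mathcal L_y$ about their midpoint, and use $\mathbb E\langle\xi_B-\xi_A,Y(\xi_B-\xi_A)\rangle=2\operatorname{tr}Y$. For the chord deviation on example $y$, this gives

$$\Big|\mathbb E\,C(\tfrac12)+\frac{\sigma^2}4\operatorname{tr}\big(X^*H_y(\Phi(b))X\big)\Big|\le K\sigma^3 .$$

The expected chord deviations of the two networks differ by at most $2\varepsilon$. With $\sigma:=\varepsilon^{1/3}$, the two traces differ by at most $K\varepsilon^{1/3}$.

**Step ③: Extract coefficients.** The matrix $X$ is a product of factors $\mathrm{Id}-\eta H_x$ and $\mathrm{Id}-\eta'H_y$, evaluated along the noiseless run. By Step ①, (E2) and Cauchy–Schwarz, evaluating all Hessians at the checkpoint instead changes the trace by at most $K\varepsilon^{1/4}$. The polynomial

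$$\operatorname{tr}\big((\mathrm{Id}-\eta A_x)^m(\mathrm{Id}-\eta'A_y)^mA_y\big)$$

and its analogue for $\theta'$ therefore agree within $K\varepsilon^{1/4}$ on $(\eta,\eta')\in[0,1]^2$. By Lagrange interpolation, so do their coefficients. This proves the claim for $j'\ge1$. The case $j'=0<j$ follows by exchanging $x$ and $y$, and the case $j=j'=0$ is trivial. □

### C.3 Reduction from the Halting Problem

A *game* consists of a finite question set $\mathcal X$, answer sets $\{0,\dots,q_x-1\}$, a rational distribution $\mu$ on $\mathcal X^2$, and a set of winning answer pairs for each pair of questions. A *strategy* of dimension $D$ assigns to each question $x$ orthogonal $D\times D$ projections $P^x_a$ that sum to the identity. Its value is

$$\sum_{x,y}\mu(x,y)\sum_{(a,a')\text{ winning}}\operatorname{tr}(P^x_aP^y_{a'}).$$

**Theorem C.2 (Bowen et al., 2025, Theorems 1.1 and 2.31).** *There is an algorithm that maps Turing machines to games with the following properties. If the machine does not halt, every strategy has value at most $1/2$. If it halts, some strategy has value 1, and each of its projections is a product of commuting factors $(\mathrm{Id}\pm V)/2$, where $V$ is a signed permutation matrix with $V^2=\mathrm{Id}$.*

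In the halting case, the projections are thus real and symmetric, with absolute row sums at most 1.

*Proof of uncomputability in thm. 5.1(ii).* Take the game of a given machine, and put $q:=\max_xq_x$ and $\bar q:=\sum_xq_x$. In Steps ① and ②, suppose that the machine halts, and take the strategy from thm. C.2. By taking direct sums, assume that $8|\mathcal X|$ divides $D$.

**Step ①: Encode the strategy in Hessians.** Layer 0 has $D$ main neurons and, for each question, a group of $D/(8|\mathcal X|)$ further neurons. Thus $N_0=9D/8$. Let $Ue_x$ be the indicator of group $x$, and set all biases to zero. Write $u$ for the activations of the main neurons, and $t_x$ for the mean activation of group $x$.

For each $x$, $a$ and $j\in[D]$, layer 1 has three neurons, with preactivations

$$t_x+(P^x_au)_j,\qquad t_x-(P^x_au)_j,\qquad t_x,$$

and readout weights $ca$, $ca$ and $-2ca$. Here $N_1=3D\bar q$ and $c:=N_1/(N_0|\tanh''(\tanh1)|)$.

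The absolute row sums of $W$ are at most 2, and those of $W^*=(N_0/N_1)W^\top$ are at most $9|\mathcal X|$. The number $c$ does not depend on $D$. After padding $U$ with zero columns, the network therefore lies in $\mathcal N_m$ for an even $m\ge2q$ that is computable from the game alone.

We have $\tanh(t+w)+\tanh(t-w)-2\tanh t=\tanh''(t)w^2+O(w^4)$ and $\tanh''(0)=0$. On input $e_x$, it follows that $f=-\langle b,A_xb\rangle+O(\|b\|_\infty^3)$, where

$$A_x:=\Big(\sum_aaP^x_a\Big)\oplus0 .$$

Hence $\mathcal L_x=\log2+\frac12\langle b,A_xb\rangle+O(\|b\|_\infty^3)$. On the padded inputs, the same holds with $A_x=0$. All gradients $g_x$ vanish, and the Hessians are the matrices $A_x$.

**Step ②: Decode a strategy from a scale model.** Let $\theta'\in\mathcal N_m$ match this network within $\varepsilon$, with widths at most $\nu_1(m,\varepsilon)$. Round each eigenvalue of $A'_x$ to a nearest element of $\{0,\dots,q_x-1\}$, and let $P'^x_a$ be the resulting spectral projections. They form a real strategy of dimension at most $\nu_1(m,\varepsilon)$.

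Fix questions $x,y$, and define a probability measure on $\mathbb R^2$ by

$$\pi(E\times F):=\operatorname{tr}\big(\mathbf 1_E(A_x)\mathbf 1_F(A_y)\big).$$

Define $\pi'$ from $A'_x,A'_y$ in the same way. The moments of these measures are the traces in lem. C.1. The measure $\pi$ is supported on the grid $\{0,\dots,q-1\}^2$ and gives $(a,a')$ mass at least $\frac89\operatorname{tr}(P^x_aP^y_{a'})$.

Let $Z(\lambda):=\prod_{a=0}^{q-1}(\lambda-a)$, let $l_a$ be the Lagrange basis for its roots, and set $\gamma:=1/(20q^2)$. We claim that, for a large enough integer $B$, the polynomial

$$l_a(\lambda)l_{a'}(\lambda')-\gamma-B\big(Z(\lambda)^2+Z(\lambda')^2\big)$$

lies below the indicator of the open unit square centered at $(a,a')$. Near the grid points this follows from continuity. Away from them, $|l_a(\lambda)l_{a'}(\lambda')|/(Z(\lambda)^2+Z(\lambda')^2)$ is continuous and tends to zero at infinity, so it is bounded. A suitable $B$ is computable from $q$, because the first-order theory of the reals is decidable (Tarski, 1951).

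The polynomial has degree at most $2q\le m$. Integrating it against both measures and applying lem. C.1 gives

$$\operatorname{tr}(P'^x_aP'^y_{a'})\ge\tfrac89\operatorname{tr}(P^x_aP^y_{a'})-\gamma-K\varepsilon^{1/4}.$$

Choose $\varepsilon$, computably from the game, so that $K\varepsilon^{1/4}\le\gamma$. Each pair of questions has at most $q^2$ winning answer pairs. The new strategy therefore has value at least $\frac89-\frac1{10}>\frac34$.

**Step ③: Decide halting.** Suppose a computable function $\nu$ bounds $\nu_1$. Given any machine, compute its game and the numbers $m,\varepsilon$ above. Use Tarski's procedure to decide whether some real strategy of dimension at most $\nu(m,\varepsilon)$ has value at least $3/4$. If the machine halts, Step ② provides one. If it does not halt, thm. C.2 excludes one. This decides the halting problem, a contradiction. □
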